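\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\def\mc{\mathcal}
\def\Refine{\textsc{Refine}}
\def\Track{\textsc{Track}}
\def\Glide{\textsc{Glide}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Smooth Streaming under a Feedback Budget: Quantization and Critical Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station streaming over i.i.d.\ fading channels cannot see its users' playout buffers. We ask how much dissatisfaction, a smooth concave function of the frequency of pause, is caused by limiting the total feedback in a session of $T$ epochs. Users observe their own consumption processes, which are mutually independent and satisfy a concentration condition. Suppose that $T$ is known and that the static allocation problem has a unique nondegenerate solution, as it does for almost all rates and cost weights. With known statistics, we prove that the optimal regret against a clairvoyant scheduler equals the error of a one-shot quantization of the users' total demands, up to an additive constant and factors arbitrarily close to one in the error and in the number of messages. For i.i.d.\ consumption, bounded regret takes $\frac12\log_2T+O(1)$ bits from each fully served user with a positive shadow price, and none from the others. With unknown stream and channel statistics, $(1+o(1))\log_2T$ bits per user give bounded regret, and this coefficient is optimal for users with a positive price. We also identify two settings, both with i.i.d.\ consumption, in which feedback is exponentially less effective. Up to logarithmic terms and factors, the optimal regret with $b$ bits per user is $\sqrt T/(1+b)$ at critical load with complete resource pooling. It is $\sqrt{T/(1+b)}$ in the nondegenerate case if some fully served user has a positive price and the session may stop at any time up to $T$.
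\end{abstract}

\section{Introduction}
Prefetching protects a video user from pauses, but in an overloaded cell a frame that is delivered and never played has been taken from somebody else. To deliver the right amount, the base station (BS) has to learn what the players consume, and reports from the application layer are costly. Bhimaraju, Zacharias and Chatterjee \cite{BZC} modeled this situation as the minimization of concave costs of the pause frequencies. They designed schedulers that use either no feedback or $O(\log T)$ bits in $T$ epochs. For unknown stream statistics, their bound on the excess number of pauses is $O(T^{2/3}\log T)$ without fading, and has a term linear in $T$ with fading. The question behind their work remains: what is the least dissatisfaction that a given amount of feedback can buy?

We answer this question for sessions of known length and \emph{regular} instances, those whose static problem has a unique nondegenerate solution. Imagine that every user knew in advance how many frames it would request, and could spend its whole budget on describing that one number. Our main theorem says that no interactive protocol does essentially better than this, and that a causal protocol does essentially as well. Only \emph{priced} users, who are fully served at the expense of others, have to report. We then show that unknown statistics double the feedback needed for bounded regret, whereas critical load or an unknown session length makes it polynomial in $T$. Table~\ref{tab} gives the results for i.i.d.\ consumption.

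\begin{table}[h]
\centering
\caption{Regret with $b$ bits per user under {\bf A1}, {\bf A2} and i.i.d.\ consumption. The regular rows assume a priced user.}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Setting & Optimal tradeoff & Result\\ \hline
Regular; $T$ and statistics known & $1+\text{regret}=\Theta(1+2^{-b}\sqrt T)$ & Cor.~\ref{cor}\\
Regular; $T$ known, statistics unknown & regret $O(r)$ takes $\log(T/r)+O((\log\log T)^2)$ bits & Thm.~\ref{thm:unknown}\\
Critical load, complete pooling & $\sqrt T/(1+b)$, up to logarithms & Thm.~\ref{thm:critical}\\
Regular; session stops at any $t\le T$ & $\sqrt{T/(1+b)}$, up to logarithms & Thm.~\ref{thm:anytime}\\ \hline
\end{tabular}
\end{table}

\subsection{Related literature}
Hou and Hsieh \cite{HouHsieh,HsiehHou} characterized the diffusion limits of pauses in heavy traffic, and Singh and Kumar \cite{SinghKumar} derived optimal policies driven by the buffer states. These works do not limit feedback. Tradeoffs between bit rate and cost are well studied in linear control \cite{KostinaHassibi}, where Khina et al.\ \cite{Khina} use successive refinement of the initial state. Han, Kostina and Hassibi \cite{Han} show that $\Theta(\log T)$ bits are necessary and sufficient for $\tilde O(\sqrt T)$ regret in online linear-quadratic control. Mendelson and Kuang \cite{Mendelson} track queues to accuracy $x$ with message rate $O(x^{-2})$, the scaling that reappears in Sec.~\ref{sec:anytime}.

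The closest work is that of Fan \cite{Fan} on sequential evaluation with known i.i.d.\ laws. Fan finds, to within $O(1)$ binary questions, the feedback needed for bounded excess cost: half the logarithm of the target for each hidden direction that must be reported. In one example, Fan also finds the order of the excess cost at every budget, which halves with each bit. The first part of Corollary~\ref{cor}, for i.i.d.\ consumption, is the streaming counterpart of these results. We go beyond \cite{BZC,Fan} in the following respects.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the tradeoff at all budgets, including its leading constant, for every regular instance.
\item Consumption need not be i.i.d., Markovian or stationary. A finite-horizon analysis beyond Markovian consumption was left open in \cite{BZC}.
\item Bounded regret is attained without knowing the stream or channel statistics, with the optimal coefficient of $\log T$ in the feedback.
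\item At critical load, full feedback gives logarithmic regret, but we prove that this level of regret takes $T^{1/2+o(1)}$ bits.
\end{itemize}
Two modeling differences from \cite{BZC} matter. The learning algorithm there does not know $T$, and Theorem~\ref{thm:anytime} shows what this costs. It also infers a user's consumption only while serving that user, whereas we let each player count its own requests, including those that end in a pause.

Several of our tools are borrowed. Doubly exponential schedules come from re-solving in online allocation \cite{Bumpensanti,LiWangZhang}, and overlapping quantization cells are akin to redundant digits in computer arithmetic \cite{Avizienis}. Our channel allocation is an approachability rule \cite{Blackwell}, analyzed by drift as in \cite{Hajek}. Sampling a random walk at a rate inversely proportional to its square comes from distributed counting \cite{Liu}.

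Sec.~\ref{sec:model} sets up the model and a benchmark. Known and unknown statistics are treated in Sec.~\ref{sec:known} and \ref{sec:unknown}, critical load in Sec.~\ref{sec:critical}, and unknown session length in Sec.~\ref{sec:anytime}. Sec.~\ref{sec:conclusion} concludes. The main text outlines the arguments, and the appendices contain the full proofs.

\section{System Model and Objective}
\label{sec:model}
We follow \cite{BZC}, with frames of equal size and data measured in frames. A BS serves $n$ users in epochs $t=1,\dots,T$. In epoch $t$ it sees the fading state $H(t)$ of all channels, which lies in a finite set, and delivers a vector $S(t)\in\mc S(H(t))$. Each $\mc S(h)$ is a finite subset of $\R_+^n$ that is closed under setting coordinates to zero. For a multi-channel downlink with adaptive modulation, $\mc S(h)$ lists the outcomes of assigning each channel slot to a user or to nobody.

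The player of user $i$ requests $F_i(t)\in\{0,1\}$ frames in epoch $t$. A request is played if the buffer, including the current delivery, holds a whole frame. Otherwise it counts as a pause. Buffers start empty and have no size limit. Let $N_i(t)$, $Y_i(t)$ and $L_i(t)$ be the cumulative requests, deliveries and pauses at the end of epoch $t$, and let $Q_i(t)$ be the buffer content. By induction,
\begin{equation}
L_i(t)=\max_{0\le u\le t}\big(N_i(u)-\lfloor Y_i(u)\rfloor\big),\qquad Q_i(t)=Y_i(t)-N_i(t)+L_i(t)\ge0. \label{eq:dyn}
\end{equation}
The cost of the session is $G=\sum_iT\,V_i(L_i(T)/T)$, where $V_i$ measures the dissatisfaction of user $i$. Let $G^*$ be the least cost of a schedule chosen with knowledge of all requests and fading states. The regret of a policy $a$ is
\[R_T(a)=\EX[G-G^*].\]

Logarithms are to base two and $\|\cdot\|$ is the Euclidean norm. The positive constants $c$ and $C$ may change between occurrences. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the instance but not on $T$ or the feedback budget.

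\subsection{Feedback budget}
Before each decision, the BS may query the users adaptively and as often as it likes. A reply may depend on the user's own past requests, on everything it has received from the BS, and on a shared random seed. Silence is a possible reply, so information carried by timing is charged. The string of all replies of user $i$ is its \emph{transcript} $W_i$.

A policy has budget $M=(M_1,\dots,M_n)$ if each $W_i$ lies in a fixed set of at most $M_i$ strings. We then say that user $i$ sends $\log M_i$ bits. Any protocol with at most $b$ binary replies from each user fits within $b$ bits. Let $R_T^*(M)$ be the infimum of $R_T(a)$ over policies with budget $M$, which may depend on $T$ and on all statistics.

Our lower bounds use two facts, both obtained by replaying the protocol. First, the service up to epoch $t$ is a function of all the transcripts, the seed and $H(1),\dots,H(t)$. Second, for each $i$, the whole schedule is a function of $W_i$ and $\Xi_i=(\text{seed},H,(F_j)_{j\ne i})$.

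\subsection{Assumptions}
{\bf A1:} Each $V_i$ is concave, strictly increasing and twice continuously differentiable on $[0,1]$, with $V_i(0)=0$.

{\bf A2:} The states $H(t)$ are i.i.d.\ with probabilities $q_h>0$. The processes $F_1,\dots,F_n,H$ and the seed are independent.

{\bf A3:} There are rates $p_i\in(0,1)$ and constants $\beta\in(0,1)$ and $C_0$ such that
\[\PR\big(|N_i(t+s)-N_i(t)-p_is|>s^\beta\big)\le C_0s^{-4}\quad\text{for all }i,\ t\ge0,\ s\ge1.\]

By \emph{i.i.d.\ consumption} we mean that the $F_i(t)$ are i.i.d.\ Bernoulli$(p_i)$ with $p_i\in(0,1)$. Then {\bf A3} holds for every $\beta>1/2$. By Markov's inequality, it also holds whenever the deviation above has $k$th absolute moment $O(s^{k\chi})$, uniformly in $t$, for some $\chi<1$ and $k>4/(1-\chi)$. This allows long-range dependence. Our algorithms take $\beta$ as an input.

\subsection{A benchmark}
The capacity region is the polytope $\Gamma(q)=\sum_hq_h\operatorname{conv}\mc S(h)$. The static problem is
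\begin{equation}
\bar V(p,q)=\min\Big\{\sum_iV_i(p_i-\alpha_i):\ \alpha\in\Gamma(q),\ \alpha\le p\Big\}. \label{eq:static}
\end{equation}
Without fading this is the non-convex benchmark of \cite{BZC}. Given a minimizer $\alpha^*$, let $A=\{i:\alpha_i^*=p_i\}$ be the set of fully served users, let $g_i=V_i'(p_i-\alpha_i^*)$, and let $\Phi$ be the smallest face of $\Gamma(q)$ containing $\alpha^*$. The instance is \emph{regular} if $\alpha^*$ is unique and $\dim\Phi=|A|$.

\begin{lemma}\label{lem:price}
Assume {\bf A1} and {\bf A2}. In a regular instance there is a unique $\lambda\in\R^n$ such that $\lambda_i=g_i$ for $i\notin A$ and $\Phi=\arg\max_{\alpha\in\Gamma(q)}\lambda\cdot\alpha$. It satisfies $0\le\lambda_i<g_i$ for $i\in A$. The projection $\alpha\mapsto\alpha_A$ maps the affine hull of $\Phi$ bijectively onto $\R^A$. Moreover, the instance with rates $p$ and costs $v_iV_i$ is regular for almost every $(p,v)\in(0,1)^n\times(0,\infty)^n$.
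\end{lemma}

The \emph{priced} users are those in $A^+=\{i\in A:\lambda_i>0\}$. For example, an overloaded instance without fading is regular when its minimizer is unique and serves some user $k$ partially. Every fully served user then has price $\lambda_i=g_k>0$.

Let $\rho_h=\max_{\sigma\in\mc S(h)}\lambda\cdot\sigma$, and let $\mc S^*(h)$ be the set of maximizers. Define the \emph{waste} of a schedule by
\[J=\sum_{i\in A}(g_i-\lambda_i)L_i(T)+\lambda\cdot Q(T)+\sum_{t\le T}\big(\rho_{H(t)}-\lambda\cdot S(t)\big).\]
Its three nonnegative terms account for pauses of fully served users, unplayed data, and misallocated channels. Let $\hat q$ be the empirical law of $H(1),\dots,H(T)$ and put $\bar G=T\bar V(N(T)/T,\hat q)$. The vector $(N(T)-L(T))/T$ is feasible for this static problem, so $\bar G\le G^*\le G$. Let $\mc E_\delta$ be the event that $\|N(T)/T-p\|\le\delta$ and $\|\hat q-q\|\le\delta$. Under {\bf A2} and {\bf A3}, its complement has probability $O(T^{-4})$ for fixed $\delta>0$.

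\begin{lemma}\label{lem:waste}
Assume {\bf A1}, {\bf A2} and regularity. For every $\eta\in(0,1)$ there are $\delta,c>0$ such that:

(a) every $(p',q')$ with $\|p'-p\|,\|q'-q\|\le\delta$ is regular, with the same sets $A$ and $\mc S^*(h)$;

(b) on $\mc E_\delta$, every schedule satisfies $\min\{(1-\eta)J,\,cT\}\le G-\bar G\le(1+\eta)J$.
\end{lemma}

\section{Known $\{p_i\}$: scheduling reduces to quantization}
\label{sec:known}
For $i\in A$, define the newsvendor loss and the corresponding quantization error of the total demand:
\[\ell_i(x)=(g_i-\lambda_i)x^++\lambda_i(-x)^+,\qquad D_{i,T}(m)=\inf_{\mc C\subset\R,\ 1\le|\mc C|\le m}\EX\min_{y\in\mc C}\ell_i(N_i(T)-y).\]
This is a static problem about one random variable. Fading and the other users enter only through $\lambda_i$.

\begin{theorem}\label{thm:main}
Assume {\bf A1--A3} and regularity. For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for all $T$ and all vectors $M$ of positive integers,
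\begin{align}
R_T^*(M)&\ge(1-\eta)\sum_{i\in A^+}D_{i,T}(M_i)-C_\eta,\label{eq:lower}\\
R_T^*(\lfloor(1+\eta)M\rfloor)&\le(1+\eta)\sum_{i\in A^+}D_{i,T}(M_i)+C_\eta.\label{eq:upper}
\end{align}
The upper bound is attained by a policy in which only priced users report, at $O(\log\log T)$ predetermined epochs.
\end{theorem}

The two budgets differ by at most $\log(1+\eta)$ bits per user. So a fraction of a bit over the whole session makes up for not knowing the future.

\begin{corollary}\label{cor}
Assume {\bf A1--A3} and regularity.

(a) Suppose that $\EX(N_i(T)-p_iT)^2=O(T^{2\chi})$ and $\max_x\PR(N_i(T)=x)=O(T^{-\chi})$ for $i\in A^+$, as holds with $\chi=1/2$ for i.i.d.\ consumption. Then
\[1+R_T^*(M)=\Theta\Big(1+\sum_{i\in A^+}T^\chi/M_i\Big).\]
Thus bounded regret is attainable if and only if every priced user may send $\chi\log T-O(1)$ bits.

(b) Suppose that consumption is i.i.d., $A^+\neq\emptyset$, and for all $i\in A^+$ we have $M_i\to\infty$ and $M_i=o(\sqrt T)$. Then
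\[R_T^*(M)=(1+o(1))\sum_{i\in A^+}\lambda_i\Big(1-\frac{\lambda_i}{g_i}\Big)\frac{\sqrt{2\pi p_i(1-p_i)T}}{M_i}.\]
\end{corollary}

The lower bound rests on Lemma~\ref{lem:waste} and on the fact that $Y_i(T)$ takes at most $M_i$ values given $\Xi_i$. The upper bound faces a timing problem. The user knows its best codeword only at time $T$, when the BS can no longer act on it. \Refine\ therefore reveals the codeword gradually, and \Glide\ turns the partial descriptions into a schedule.

\subsection{\Refine\ for causal quantization}
Put $\gamma=(1-\beta)/4$. Fix an integer $s_*$ such that $\lceil s^{1-\gamma}\rceil\le s/2$ for all $s\ge s_*$. We may assume $T\ge2s_*$. Let $s_1=\lfloor T/2\rfloor$ and $s_{k+1}=\lceil s_k^{1-\gamma}\rceil$, and let $K=O(\log\log T)$ be the last index with $s_K\ge s_*$. Redefine $s_{K+1}=0$. Report $k$ is made at the end of epoch $t_k=T-s_k$. We drop the user index.

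\begin{algorithm}[h]
\caption{\Refine}
{\bf Input:} a finite codebook $\mc C_0\subset[0,T]$ and a loss $\ell$\\
{\bf Output:} targets $z_1,\dots,z_K$
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Both sides tile $\R$ by half-open cells of length $s_k^{1-2\gamma}$, and pad each cell by $s_k^{1-3\gamma}$ at both ends. By an agreed rule, they shift the tiling so that the padded cells contain at most $(1+2s_k^{-\gamma})|\mc C_{k-1}|$ points of $\mc C_{k-1}$, counted with multiplicity.
\STATE The user forms the forecast $x_k=TN(t_k)/t_k$, finds $y_k\in\mc C_{k-1}$ minimizing $\ell(x_k-y_k)$, and reports the cell containing $y_k$.
\STATE Let $\mc C_k$ be the part of $\mc C_{k-1}$ in the padded version of that cell, and let $z_k=\max\mc C_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The padding is wider than the forecast error, so an early report rarely discards a useful codeword. It is much narrower than a cell, so few codewords are duplicated.

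\begin{lemma}\label{lem:refine}
The shifts in \Refine\ exist. The number of possible transcripts is at most $|\mc C_0|\exp(Cs_*^{-\gamma})$, where $C$ depends only on $\gamma$. For $2\le k\le K$ we have $0\le z_{k-1}-z_k\le3s_{k-1}^{1-2\gamma}$. If {\bf A3} holds and $\ell(x)=ax^++a'(-x)^+$ with $a,a'>0$, then for every $\eta>0$,
\[\EX\ell(N(T)-z_K)\le(1+\eta)\,\EX\min_{y\in\mc C_0}\ell(N(T)-y)+C',\]
where $C'$ may depend on $\eta$, $s_*$ and $\ell$, but not on $T$ or $\mc C_0$.
\end{lemma}

\begin{remark}
To send the reports in binary, give a reply a prefix-code word of length $\lceil\log(m/m')\rceil$, where $m$ and $m'$ count the transcripts possible before and after it. These lengths satisfy Kraft's inequality. Their sum exceeds the logarithm of the number of transcripts by at most $K=O(\log\log T)$.
\end{remark}

\subsection{Channel allocation}
The BS follows a \emph{plan} $P_i(t)$ for the cumulative delivery to each fully served user. The plan builds up a cushion during the first half of the session and runs it down in the second. Let $\mu(0)=0$ and $\mu(s)=s/\log(2s)$ for $s\ge1$. Let $\hat p(t)$ be the rate assumed in epoch $t$, which in this section is $p$. For each user, put
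\begin{equation}
P(t)=\sum_{u\le t}\hat p(u)+\mu(t)\quad(t\le t_1),\qquad P(T-s)=z(s)-s\,\hat p(t_1)+\mu(s)\quad(0\le s\le s_1).\label{eq:plan}
\end{equation}
Here $z(\cdot)$ is linear on each $[s_{k+1},s_k]$, with $z(s_{k+1})=z_k$. The value $z_0=z(s_1)$ is chosen so that the two formulas agree at $t_1$. The BS knows $P(t)$ before epoch $t$, and $P(T)=z_K$.

\begin{algorithm}[h]
\caption{\Glide}
\begin{algorithmic}[1]
\STATE Run \Refine\ with each user in $A$ and maintain the plans \eqref{eq:plan}.
\STATE (\Track) In epoch $t$, deliver a vector $\sigma\in\mc S^*(H(t))$ that minimizes $(Y_A(t-1)-P_A(t-1))\cdot\sigma_A$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:track}
Under {\bf A1--A3} and regularity, there is $\epsilon>0$ with the following property. Let $P$ be a plan with $P(0)=0$ and bounded increments. Suppose that $P(t)$ and the rule used in epoch $t$ are determined by the requests and $H(1),\dots,H(t-1)$. Call epoch $t$ \emph{good} if this rule is \Track\ with the true sets $A$ and $\mc S^*$, and $\|P_A(t)-P_A(t-1)-p_A\|\le\epsilon$. Let $\nu$ count the other epochs. Then there are random variables $U(t)\ge0$ with $\PR(U(t)\ge x)\le Ce^{-cx}$ such that
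\begin{gather}
\|Y_A(t)-P_A(t)\|\le C(1+\nu)+U(t)\qquad(0\le t\le T),\label{eq:track}\\
\EX\Big[\sum_{i\notin A}Q_i(T)+\sum_{t\le T}\big(\rho_{H(t)}-\lambda\cdot S(t)\big)\Big]\le C(1+\EX\nu).\label{eq:others}
\end{gather}
\end{lemma}

The cushion absorbs both the tracking error and the fluctuations of consumption. Up to a constant, the only waste left is the mismatch between $N_i(T)$ and the final target.

\section{Unknown $\{p_i\}$}
\label{sec:unknown}
Now neither the BS nor the users know $p$ or $q$. Fix an integer $r\in[1,T]$ and modify \Glide\ in three ways.
\begin{itemize}
\item At the end of each epoch $\tau_j=2^{2^j}<t_1$, $j\ge0$, every user reports $N_i(\tau_j)/\tau_j$ rounded to a multiple of $4^{-j}$. The latest report received before epoch $t$ is $\hat p_i(t)$, initially $0$.
\item Every user runs \Refine\ with $\ell(x)=|x|$ and the codebook of multiples of $r$ in $[0,T]$. The BS keeps a plan for every user.
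\item In epoch $t$, the BS solves \eqref{eq:static} for $\hat p(t)$ and the empirical law of $H(1),\dots,H(t-1)$. If these define a regular instance, it runs \Track\ with the sets of that instance. Otherwise it idles.
\end{itemize}

\begin{theorem}\label{thm:unknown}
(a) This policy depends only on $T$, $r$, $\beta$, the costs and the sets $\mc S(h)$. Each user sends $\log(T/r)+O((\log\log T)^2)$ bits, at $O(\log\log T)$ predetermined epochs. On every regular instance satisfying {\bf A1--A3}, the regret is at most $Cr$.

(b) Assume {\bf A1}, {\bf A2} and i.i.d.\ consumption, and fix all parameters except $p_i$. Let $a_T$ be policies that do not depend on $p_i$, and let $r_T\ge1$. Suppose that for every $p_i$ in a set of positive measure, the instance is regular, user $i$ is priced, and $R_T(a_T)=O(r_T)$. Then user $i$ sends at least $\log(T/r_T)-O(1)$ bits.
\end{theorem}

Taking $r=1$ gives bounded regret with the same order of feedback as in \cite{BZC}. The rate reports are short because they need only identify $A$ and $\mc S^*$ and keep the plan within its cushion. Nearly all the bits go to describing $N_i(T)$, whose range is now of order $T$.

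\section{Critical load}
\label{sec:critical}
The cushion in \Glide\ is drawn from spare capacity, or borrowed from users who pause anyway and repaid later. When demand exactly exhausts capacity, neither source is available. Call an instance \emph{critical} if $n\ge2$ and $p$ lies in the relative interior of a facet of $\Gamma(q)$ whose outer normal is strictly positive. This is heavy traffic with complete resource pooling. Without fading, it means that $\sum_ip_i$ equals the capacity.

\begin{theorem}\label{thm:critical}
Assume {\bf A1}, {\bf A2} and i.i.d.\ consumption, and let the instance be critical. For all $T\ge2$ and $b\ge0$, the optimal regret $R_T^*$ with $b$ bits per user satisfies
\[c\,\frac{\sqrt T}{1+b}-C\log T\ \le\ R_T^*\ \le\ C\,\frac{\sqrt T\log^3T}{1+b}+C\log T.\]
\end{theorem}

Pooled supply minus pooled demand is a centered random walk, and data held in any buffer when this walk reaches its overall minimum translates into extra pauses. That minimum cannot be recognized when it occurs. Among record lows spaced $d$ apart, each is the last one with probability at least of order $d/\sqrt T$. To have regret much smaller than $d$, the BS must therefore drain all buffers together at most of about $\sqrt T/d$ record lows. Doing so takes a constant amount of fresh information each time.

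For the upper bound, the BS asks for exact counts at intervals of about $u^2/\log T$, where $u$ is the pooled buffer plus an offset. It concentrates the unavoidable pauses on the user for whom they are cheapest.

\section{Unknown session length}
\label{sec:anytime}
Finally, suppose that the session may be cut off without warning at any $t\le T$. Let $R_t(a)$ be the regret of the first $t$ epochs, treated as a session of length $t$.

\begin{theorem}\label{thm:anytime}
Assume {\bf A1}, {\bf A2} and i.i.d.\ consumption with known statistics. Let the instance be regular with $A^+\ne\emptyset$. For $T\ge2$ and $b\ge0$, with the infimum over policies that use $b$ bits per user in $T$ epochs,
\[c\sqrt{\frac T{1+b}}-C\ \le\ \inf_a\max_{t\le T}R_t(a)\ \le\ C\Big(1+\sqrt{\frac T{1+b}}\Big)\log T.\]
\end{theorem}

The feedback must now describe the whole path of $N_i$, and the lower bound is the usual rate-distortion bound for a random walk. On these instances, any scheme with $O(\log T)$ bits, including that of \cite{BZC}, has regret $\Omega(\sqrt{T/\log T})$ at some time up to $T$.

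\section{Conclusion}
\label{sec:conclusion}
For regular instances and sessions of known length, scheduling under a feedback budget is asymptotically equivalent to quantizing one number per priced user. With i.i.d.\ consumption and a priced user, polylogarithmic regret takes $\Theta(\log T)$ bits in this case, and $T^{1-o(1)}$ bits if the session length is unknown. At critical load it takes $T^{1/2+o(1)}$ bits.

Our results do not cover the other non-regular instances, such as those with tied minimizers or those in which a proper subset of the users exactly fills the capacity. The lattice rates of \cite{BZC} can produce both. Our constants are not uniform over instances, \Glide\ prefetches on the order of $T/\log T$ frames, and we have not addressed the cost of solving \eqref{eq:static}. The logarithmic gaps in Theorems~\ref{thm:critical} and \ref{thm:anytime} also remain.

\appendices
\section{Proofs of Lemmas \ref{lem:price} and \ref{lem:waste}}
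\subsection{Proof of Lemma \ref{lem:price}}
Suppose that $\alpha^*$ is unique. By concavity, every other feasible $\alpha$ satisfies
\[g\cdot(\alpha^*-\alpha)\ge\sum_iV_i(p_i-\alpha_i)-\bar V(p,q)>0.\]
So $g$ is interior to the normal cone of the feasible polytope at $\alpha^*$. This cone is $\mc N+\R_+^A$, where $\mc N$ is the normal cone of $\Gamma(q)$ at $\alpha^*$ and $\R^A$ is viewed as a coordinate subspace. The relative interior of a sum of convex sets is the sum of their relative interiors \cite[Sec.~6]{Rockafellar}. Hence there is $\lambda$ in the relative interior of $\mc N$ such that $g-\lambda$ is positive on $A$ and zero elsewhere. Such a $\lambda$ is maximized over $\Gamma(q)$ exactly on $\Phi$. Setting coordinate $i\in A$ of $\alpha^*$ to zero keeps it in $\Gamma(q)$, so $\lambda_i\ge0$.

Since the cone has an interior point, $\operatorname{span}\mc N+\R^A=\R^n$. Taking orthogonal complements, no nonzero direction of $\Phi$ vanishes on $A$. Thus the projection is injective and $\dim\Phi\le|A|$. In a regular instance the dimensions agree. The projection is then bijective and the sum above is direct, which makes $\lambda$ unique.

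If $\dim\Phi<|A|$, then $p_A$ lies in the projection of a face of dimension less than $|A|$. There are finitely many faces and sets $A$, so such $p$ form a null set. For fixed $p$, distinct vertices of the feasible polytope give distinct vectors $(V_i(p_i-\alpha_i))_i$, and hence distinct weighted costs for almost every $v$. A concave function with a unique best vertex has a unique minimizer. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:waste}}
We have $\Phi=\sum_hq_h\operatorname{conv}\mc S^*(h)$, so the differences within the sets $\mc S^*(h)$ together span the direction space of $\Phi$. Let $\Psi:\R^A\to\R^n$ be the inverse of the projection on this space. There are vectors $\phi_h$, zero on $A$, such that
\begin{equation}
\sigma=\phi_h+\Psi\sigma_A\quad\text{for }\sigma\in\mc S^*(h),\qquad \alpha^*=\sum_hq_h\phi_h+\Psi p_A.\label{eq:affine}
\end{equation}
By finiteness, $\|\sigma-\phi_h-\Psi\sigma_A\|\le C(\rho_h-\lambda\cdot\sigma)$ for all $\sigma\in\mc S(h)$. Averaging gives, for every law $q'$ and every $\alpha\in\Gamma(q')$,
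\begin{equation}
\Big\|\alpha-\sum_hq'_h\phi_h-\Psi\alpha_A\Big\|\le C\Big(\sum_hq'_h\rho_h-\lambda\cdot\alpha\Big).\label{eq:error}
\end{equation}

For $(p',q')$ near $(p,q)$, put $\alpha^\circ=\sum_hq'_h\phi_h+\Psi p'_A$. Since $\alpha^*$ is relatively interior to $\Phi$, it equals $\sum_h\sum_{\sigma\in\mc S^*(h)}x_{h,\sigma}\sigma$ for some strictly positive weights with $\sum_\sigma x_{h,\sigma}=q_h$. By Lemma~\ref{lem:price}, the linear map $x\mapsto((\sum_\sigma x_{h,\sigma})_h,\sum_{h,\sigma}x_{h,\sigma}\sigma_A)$ is onto. So $(q',p'_A)$ also has a strictly positive preimage. By \eqref{eq:affine}, $\alpha^\circ$ is then relatively interior to the face $\sum_hq'_h\operatorname{conv}\mc S^*(h)$ of $\Gamma(q')$. It equals $p'$ on $A$ and, by continuity, is strictly below $p'$ elsewhere.

Let $\alpha$ be feasible for $(p',q')$. By \eqref{eq:error},
\begin{equation}
j(\alpha):=g\cdot(\alpha^\circ-\alpha)=\sum_{i\in A}(g_i-\lambda_i)(p'_i-\alpha_i)+\sum_hq'_h\rho_h-\lambda\cdot\alpha\ \ge\ c\|\alpha-\alpha^\circ\|.\label{eq:sharp}
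\end{equation}
Write $f(\alpha)=\sum_iV_i(p'_i-\alpha_i)$. Concavity at $\alpha^\circ$ gives $f(\alpha)-f(\alpha^\circ)\le j(\alpha)+C\delta\|\alpha-\alpha^\circ\|$, which is at most $(1+\eta)j(\alpha)$ for small $\delta$.

If $\|\alpha-\alpha^*\|\le r$ and $\delta\le r$, the mean value theorem gives $f(\alpha)-f(\alpha^\circ)\ge j(\alpha)-Cr\|\alpha-\alpha^\circ\|$. Fix $r$ so small that this is at least $(1-\eta)j(\alpha)$. There is then $c>0$ such that, for small $\delta$, all feasible $\alpha$ with $\|\alpha-\alpha^*\|>r$ have $f(\alpha)-f(\alpha^\circ)\ge c$. Otherwise, compactness would produce a second minimizer of \eqref{eq:static} as $\delta\to0$.

So $\alpha^\circ$ is the unique minimizer, and the face found above proves (a). For (b), take $(p',q')=(N(T)/T,\hat q)$ and $\alpha=(N(T)-L(T))/T$. Then $Tj(\alpha)=J$ by \eqref{eq:dyn} and \eqref{eq:sharp}. \hfill$\square$

\section{Analysis of \Refine\ and \Glide}
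Let $\Lambda$ be the least positive integer such that, for all $i$ and all $\Lambda\le s\le T$, both $|N_i(s)-p_is|$ and $|N_i(T)-N_i(T-s)-p_is|$ are at most $s^\beta$. For every $s\le T$, both are at most $s^\beta+\Lambda$. By {\bf A3}, $\PR(\Lambda=s+1)\le2nC_0s^{-4}$, so $\EX\Lambda^2\le C$.

\subsection{Proof of Lemma \ref{lem:refine}}
Under a uniformly random shift, a given point lies in $1+2s_k^{-\gamma}$ padded cells on average. Hence a suitable shift exists. The sum of $|\mc C_k|$ over all possible sequences of $k$ reports is therefore at most $|\mc C_0|\prod_{l\le k}(1+2s_l^{-\gamma})$. Every such $\mc C_k$ is nonempty, and $\sum_{l\le K}s_l^{-\gamma}\le Cs_*^{-\gamma}$ because $s_{l+1}\le s_l/2$. This bounds the number of transcripts. The bounds on $z_{k-1}-z_k$ hold because the sets $\mc C_k$ are nested and have diameter at most $3s_k^{1-2\gamma}$.

Write $N=N(T)$, $\underline a=\min(a,a')$ and $\bar a=\max(a,a')$. Let $\theta_k=s_k^{1-3\gamma}$ and $f_k=\min_{y\in\mc C_k}\ell(N-y)$. The forecast error is
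\[e_k=|x_k-N|=\big|s_kN(t_k)/t_k-(N-N(t_k))\big|\le s_k.\]
If $s_k\ge\Lambda$, then $t_k\ge s_k$ gives $e_k\le s_kt_k^{\beta-1}+s_k^\beta\le2\theta_ks_k^{-\gamma}$.

Let $y^*$ attain $f_{k-1}$. Since $\ell$ is $\bar a$-Lipschitz and $y_k$ is best for $x_k$,
\begin{equation}
f_k\le\ell(N-y_k)\le f_{k-1}+2\bar ae_k.\label{eq:step}
\end{equation}
If $f_k>f_{k-1}$, then $y^*$ was discarded, so
\[\theta_k\le|y^*-y_k|\le(2f_{k-1}+2\bar ae_k)/\underline a.\]
When $s_k\ge\Lambda$ and $s_k^\gamma\ge8\bar a/\underline a$, this forces $f_{k-1}\ge\underline a\theta_k/4$. For these $k$, \eqref{eq:step} therefore gives $f_k\le(1+16(\bar a/\underline a)s_k^{-\gamma})f_{k-1}$.

Use this multiplicative bound while $s_k\ge\max(\Lambda,s')$, where the constant $s'$ is so large that the bound applies and the factors have product at most $1+\eta$. For the remaining reports, use \eqref{eq:step} with $e_k\le s_k$. They add at most $4\bar a\max(\Lambda,s')$. Finally, $\ell(N-z_K)\le f_K+3\bar as_K$, and $s_K\le s_*^{1/(1-\gamma)}$. Take expectations. \hfill$\square$

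\subsection{Proof of Lemma \ref{lem:track}}
By Lemma~\ref{lem:price}, for small $\epsilon$ the projection of $\Phi$ contains the ball of radius $3\epsilon$ about $p_A$. This is the only consequence of regularity used for \eqref{eq:track}.

Condition on all requests, and let $e(t)=Y_A(t)-P_A(t)$. In a good epoch with $e(t-1)\neq0$, put $v=e(t-1)/\|e(t-1)\|$. Given the past, the mean of $v\cdot S_A(t)$ is $\min_{\alpha\in\Phi}v\cdot\alpha_A\le v\cdot p_A-3\epsilon$. We also have $\|e+x\|\le\|e\|+e\cdot x/\|e\|+\|x\|^2/(2\|e\|)$. So there is $C_1$ such that $\|e(t)\|-\|e(t-1)\|$ has conditional mean at most $-\epsilon$ in good epochs with $\|e(t-1)\|\ge C_1$.

Let $\xi_t$ be this increment in such epochs and $-\epsilon$ in all others. Put $U(t)=\max_{0\le u\le t}\sum_{u<l\le t}\xi_l$. The $\xi_l$ are bounded, so Azuma's inequality gives
\[\PR(U(t)\ge x)\le\sum_{s\ge1}e^{-c(x+\epsilon s)^2/s}\le Ce^{-c'x}\qquad(x>0).\]
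Summing increments from the last time at which $\|e\|<C_1$ proves \eqref{eq:track}.

In good epochs $\lambda\cdot S(t)=\rho_{H(t)}$, so the second sum in \eqref{eq:others} is at most $C\nu$. Now let $i\notin A$ and $\kappa=p_i-\alpha_i^*>0$. By \eqref{eq:dyn},
\[Q_i(T)\le1+\max_{0\le s\le T}\big\{[Y_i(T)-Y_i(T-s)]-[N_i(T)-N_i(T-s)]\big\}.\]
By \eqref{eq:affine} and \eqref{eq:track}, the term in braces is at most
\[-\kappa s+\|\Psi\|\epsilon s+s^\beta+\Lambda+C\big(1+\nu+U(T)+U(T-s)\big)+\sum_{T-s<t\le T}(\phi_{H(t)}-\EX\phi_{H(t)})_i.\]
Choose $\epsilon$ so that $\|\Psi\|\epsilon\le\kappa/4$ for all $i\notin A$, and use $s^\beta\le\kappa s/4+C$. Each of $CU(T-s)$ and the last sum exceeds $\kappa s/4$ by an amount of mean at most $Ce^{-cs}$, the latter by Hoeffding's inequality. Summing over $s$ proves \eqref{eq:others}. \hfill$\square$

\subsection{The waste of \Glide}
\begin{lemma}\label{lem:glide}
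Assume {\bf A1--A3} and regularity, and let $\delta>0$ be small enough. Run \Glide\ with codebooks in $[0,T]$ and rate estimates in $[0,1]$. Suppose that:

(i) $|\hat p_i(t)-p_i|\le C/\log^2(2t)$ for $2\Lambda^2<t\le t_1$;

(ii) for large $T$, $|z_{i,1}-p_iT|\le2\delta T$ for $i\in A$ whenever $\Lambda\le s_1$;

(iii) the number $\nu_0$ of epochs in which \Track\ is not run with the true sets has $\EX\nu_0\le C$.

Then $\EX J\le\sum_{i\in A}\EX\ell_i(N_i(T)-z_{i,K})+C$.
\end{lemma}
\begin{proof}
Fix $i\in A$, drop the index, and put $y=z_K$. For $k\ge2$, Lemma~\ref{lem:refine} shows that the slope of $z$ on $[s_{k+1},s_k]$ has absolute value at most $6s_{k-1}^{1-2\gamma}/s_k\le6s_{k-1}^{-\gamma}$. Also $|\mu(s)-\mu(s-1)|\le C/\log(2s)$ and $|z_1-z_0|\le CT$. In particular, the plan has bounded increments. We claim that $\nu\le\nu_0+C\Lambda^2$ and that, for all $t\le T$,
\begin{equation}
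N(t)-P(t)\le(N(T)-y)^++C\Lambda^2-\tfrac12\mu(\min(t,T-t)).\label{eq:cushion}
\end{equation}
Both claims are trivial if $T$ is bounded or $\Lambda^2>\delta T$. Assume otherwise, so that $2\Lambda^2<t_1$ and $\Lambda\le s_1$. By (i),
\begin{equation}
|z_0-pT|\le2\Lambda^2+CT/\log^2(2T).\label{eq:z0}
\end{equation}
With (ii), this gives $|z_1-z_0|\le5\delta T$. Since $s_1-s_2\ge T/5$, the slope of $z$ on $[s_2,s_1]$ has absolute value at most $25\delta$. Take $25\delta\sqrt n\le\epsilon/2$. The increments of $P_A$ are then within $\epsilon$ of $p_A$, except in the first $C\Lambda^2$ and the last $C$ epochs. This proves the first claim.

For $1\le t\le t_1$, (i) gives
\[P(t)-N(t)\ge\mu(t)-3\Lambda^2-Ct/\log^2(2t)-t^\beta\ge\mu(t)/2-C\Lambda^2.\]
For $t=T-s$ with $s\le s_1$, the value $z(s)$ is a convex combination of numbers $z_k\ge y$ with $k\ge1$ and of $z_0$, whose weight is at most $s/s_1$. By \eqref{eq:z0} and $N(T)\le pT+T^\beta$,
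\[z(s)\ge\min(y,N(T))-2\Lambda^2-Cs/\log^2(2T).\]
Since $N(T-s)\le N(T)-ps+s^\beta+\Lambda$, we get
\[N(T-s)-P(T-s)\le(N(T)-y)^++3\Lambda^2+Cs/\log^2(2T)+s^\beta-\mu(s).\]
These two estimates prove \eqref{eq:cushion}.

Let $B=C(\Lambda^2+\nu)+\max_t\big(U(t)-\frac12\mu(\min(t,T-t))\big)^+$. It has bounded mean, because $\sum_se^{-c\mu(s)}<\infty$. By \eqref{eq:dyn}, \eqref{eq:track} and \eqref{eq:cushion}, $L(T)\le(N(T)-y)^++B$ and $Y(T)\le y+B$. Hence $Q(T)\le(y-N(T))^++2B$. So user $i$ contributes at most $\ell_i(N_i(T)-y)+CB$ to $J$. The remaining terms of $J$ are bounded by \eqref{eq:others}.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}
\subsection{Proof of Theorem \ref{thm:main}}
Let $I_i=[(p_i-\delta)T,(p_i+\delta)T]\subset[0,T]$, with $\delta$ small enough for Lemmas~\ref{lem:waste} and \ref{lem:glide}. On $\mc E_\delta$, moving $y$ to the nearest point of $I_i$ does not increase $\ell_i(N_i(T)-y)$. Off $\mc E_\delta$, the costs and the losses with $y\in I_i$ are $O(T)$, so they contribute $O(1)$ to expectations.

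\emph{Upper bound.} For $i\in A^+$, take a codebook of at most $M_i$ points whose error is within $1$ of $D_{i,T}(M_i)$. Move its points into $I_i$ and run \Refine\ with loss $\ell_i$. For large $s_*$ there are at most $\lfloor(1+\eta)M_i\rfloor$ transcripts. For $i\in A\setminus A^+$, use the single codeword $(p_i+\delta)T$. It needs no feedback and has zero loss on $\mc E_\delta$. The hypotheses of Lemma~\ref{lem:glide} hold, so Lemmas~\ref{lem:waste}, \ref{lem:refine} and \ref{lem:glide} give
\[\EX[G-\bar G]\le(1+\eta)^2\sum_{i\in A^+}D_{i,T}(M_i)+C.\]
Since $G^*\ge\bar G$, replacing $\eta$ by $\eta/3$ proves \eqref{eq:upper}. Taking $M_i=T+1$, for which $D_{i,T}=0$, also gives
\begin{equation}
\EX[G^*-\bar G]\le C.\label{eq:clair}
\end{equation}

\emph{Lower bound.} Since $L_i-Q_i=N_i-Y_i$ and $L_i,Q_i\ge0$, every schedule has $J\ge\sum_{i\in A}\ell_i(N_i(T)-Y_i(T))$. Let $c$ be as in Lemma~\ref{lem:waste}, and decrease $\delta$ until $2\delta\sum_ig_i\le c$. Let $\hat Y_i$ be the point of $I_i$ nearest to $Y_i(T)$. On $\mc E_\delta$ we have $\sum_{i\in A^+}\ell_i(N_i(T)-\hat Y_i)\le\min(J,cT)$. By Lemma~\ref{lem:waste} and \eqref{eq:clair},
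\[R_T(a)\ge(1-\eta)\sum_{i\in A^+}\EX\ell_i(N_i(T)-\hat Y_i)-C.\]
Given $\Xi_i$, the variable $\hat Y_i$ takes at most $M_i$ values, and the law of $N_i(T)$ is unchanged. So the $i$th expectation is at least $D_{i,T}(M_i)$. \hfill$\square$

For later use, note that $|N_i(T)-Y_i(T)|\le C\min(J,T)$ for $i\in A^+$. By Lemma~\ref{lem:waste} and \eqref{eq:clair}, every policy therefore satisfies
\begin{equation}
\EX|N_i(T)-Y_i(T)|\le C(1+R_T(a))\qquad(i\in A^+).\label{eq:crude}
\end{equation}

\subsection{Proof of Corollary \ref{cor}}
We adapt classical quantization estimates \cite{GrafLuschgy} to the asymmetric loss.

(a) The probability that $N_i(T)$ is within $x$ of one of $m$ given points is at most $Cm(2x+1)T^{-\chi}$. Hence $D_{i,T}(m)\ge cT^\chi/m-C$. Conversely, every real $x$ is within $C(1+x^2)/m$ of one of the points $\tan(\pi j/(m+1)-\pi/2)$, $1\le j\le m$. Scaling these by $T^\chi$ and shifting by $p_iT$ gives $D_{i,T}(m)\le CT^\chi/m$. Now apply Theorem~\ref{thm:main} with $\eta=1/2$. For the lower bound also use $R_T^*\ge0$, and for the upper bound use codebooks of size $\lceil M_i/2\rceil$.

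(b) By the mean central limit theorem \cite{Goldstein}, the expectation of a $1$-Lipschitz function changes by at most a constant, uniformly in $T$ and in the function, when $N_i(T)$ is replaced by a normal variable with the same mean and variance. So $D_{i,T}(m)=\sqrt{p_i(1-p_i)T}\,d(m)+O(1)$, where $d(m)$ is the quantization error of the standard normal density $\varphi$ under $\ell_i$.

Between consecutive codewords at distance $x$, the smallest loss integrates to $kx^2$, where $k=\lambda_i(g_i-\lambda_i)/(2g_i)$. Tile $\R$ by intervals of length $w$, and let $\underline\varphi_l$ and $\bar\varphi_l$ be the infimum and supremum of $\varphi$ on interval $l$.

For a lower bound, fix finitely many intervals and add their endpoints to the codebook. An interval with $m_l$ interior codewords contributes at least $k\underline\varphi_lw^2/(m_l+1)$. By Cauchy--Schwarz, and since the finite family was arbitrary, $\liminf md(m)\ge k(\sum_lw\underline\varphi_l^{1/2})^2$.

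For an upper bound, divide interval $l$ into $\lfloor(m-1)\bar\varphi_l^{1/2}/\sum_j\bar\varphi_j^{1/2}\rfloor$ equal gaps. The intervals that receive a gap are consecutive, so at most $m$ points are used. Outside them $\varphi=O(m^{-2})$, and the Gaussian tails contribute $O(m^{-2})$. Dominated convergence gives $\limsup md(m)\le k(\sum_lw\bar\varphi_l^{1/2})^2$.

Letting $w\to0$ yields $md(m)\to k(\int\sqrt\varphi)^2=2k\sqrt{2\pi}$. Apply Theorem~\ref{thm:main}, with codebooks of size $\lfloor M_i/(1+\eta)\rfloor$ in the upper bound. Let $T\to\infty$ and then $\eta\to0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:unknown}}
(a) Rate report $j$ takes at most $2j+1$ bits, and $j\le\log\log T$. \Refine\ adds $\log(T/r)+O(1)$ bits, with $s_*$ depending only on $\beta$.

The regret bound is trivial if $r>\delta T$. Otherwise we check the hypotheses of Lemma~\ref{lem:glide}. If $2\Lambda^2<t\le t_1$, the latest rate report was made at a time $\tau_j\ge\sqrt t>\Lambda$. Its error is at most $\log^{-2}\tau_j+\tau_j^{\beta-1}$, which gives (i). If $\Lambda\le s_1$, then $|z_{i,1}-p_iT|\le2T^\beta+r+3s_1^{1-2\gamma}$, which gives (ii). By Lemma~\ref{lem:waste}(a), the BS uses the true sets whenever both estimates are within $\delta$ of the truth. The estimate of $p$ fails this test in at most $C\Lambda^2$ epochs. The estimate of $q$ fails it in epoch $t$ with probability at most $Ce^{-ct}$. This gives (iii).

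Since $\ell_i(x)\le g_i|x|$, Lemmas~\ref{lem:refine} and \ref{lem:glide} yield $\EX J\le Cr$. Lemma~\ref{lem:waste}(b) completes the proof.

(b) By \eqref{eq:crude} and countable additivity, there are a constant $C_1$ and a set $\mc P$ of positive measure such that $\EX|N_i(T)-Y_i(T)|\le C_1r_T$ for all $p_i\in\mc P$ and all $T$. For these $p_i$, the event $|N_i(T)-Y_i(T)|\le2C_1r_T$ has probability at least $1/2$. Now draw $p_i$ uniformly from $(0,1)$. Then $N_i(T)$ is uniform on $\{0,\dots,T\}$ and independent of $\Xi_i$, while $Y_i(T)$ takes at most $M_i$ values given $\Xi_i$. Hence $|\mc P|/2\le M_i(4C_1r_T+1)/(T+1)$. \hfill$\square$

\section{Proof of Theorem \ref{thm:critical}}
Here $g_i=V_i'(0)$. Scale the normal $\lambda$ of the facet, and relabel the users, so that $\lambda_i\le g_i$ for all $i$ and $\lambda_n=g_n$. Define $\rho_h$ and $\mc S^*(h)$ from this $\lambda$, and put
\[X(t)=\sum_{u\le t}\rho_{H(u)}-\lambda\cdot N(t),\qquad I(t)=-\min_{0\le u\le t}X(u),\qquad Z(t)=X(t)+I(t).\]
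The walk $X$ has bounded, centered, nondegenerate i.i.d.\ steps. We use the following estimate, valid for any such walk \cite[Sec.~5.1]{LawlerLimic}:
\begin{equation}
c\min(1,x/\sqrt t)\le\PR\big(\max_{u\le t}X(u)<x\big)\le Cx/\sqrt t\qquad(x,t\ge1).\label{eq:walk}
\end{equation}
By \eqref{eq:dyn}, every schedule satisfies
\begin{equation}
0\le\lambda\cdot Q(t)\le X(t)+\lambda\cdot L(t),\qquad\text{and hence}\qquad\lambda\cdot L(t)\ge I(t).\label{eq:pool}
\end{equation}
If $0\le x\le\lambda\cdot L(T)$, scale $L(T)$ down until its product with $\lambda$ is $x$. Monotonicity and $V_i(u)\ge g_iu-Cu^2$ then give
\begin{equation}
G\ge x-Cx^2/T.\label{eq:linear}
\end{equation}
Doob's inequality gives $\EX I(T)^2\le CT$, so $\EX G^*\ge\EX I(T)-C$.

\subsection{Upper bound}
\emph{The policy.} Let $\Delta=C_2(\log T+\sqrt T\log^3T/(1+b))$ and $a=1/(2\sum_i\lambda_i)$. The constant $C_1$ below is chosen large, and $C_2$ is chosen large after it. Set $t_0=0$. At each time $t_k$, $k\ge1$, all users report $N_i(t_k)$, so the BS knows $X(t_k)$. Define
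\[u_k=\Delta+X(t_k)-\min_{l\le k}X(t_l),\qquad t_{k+1}=t_k+\lceil u_k^2/(C_1\log T)\rceil.\]
Call $[t_k,t_{k+1}]$ phase $k$. For $i<n$, the plan starts at $0$, is linear in each phase, and has
\[P_i(t_{k+1})=N_i(t_k)+p_i(t_{k+1}-t_k)+a(u_k-\Delta).\]
The BS runs \Track\ with $\{1,\dots,n-1\}$ in place of $A$. The projection of the facet onto these coordinates contains a ball about the projection of $p$, so \eqref{eq:track} applies. If the plan's slope would differ from that of $p$ by more than $\epsilon$, or the number of report times would exceed $b/\log(T+2)$, the BS stops querying, freezes the plan and idles. This keeps the plan's increments bounded and respects the budget.

\emph{A likely event.} We claim that with probability at least $1-3/T$ the following hold.
\begin{enumerate}
\item Over every window of length $s$ in $[0,T]$, the increments of $X$ and of each $N_i$ are within $C\sqrt{s\log T}$ of their means.
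\item $\max_tU(t)\le C\log T$.
\item $\sum_{0\le t<T}(Z(t)+\Delta)^{-2}\le C\sqrt T\log T/\Delta$.
\end{enumerate}
The first two follow from union bounds. For the third, $Z(t)$ has the law of $\max_{u\le t}X(u)$, so \eqref{eq:walk} gives, for $t\ge1$,
\[\EX(Z(t)+\Delta)^{-2}=\int_0^\infty\frac{2\PR(Z(t)\le x)}{(x+\Delta)^3}\,dx\le\frac C{\Delta\sqrt t}.\]
The chain $Z$ is monotone in its initial state. So from any stopping time, the expected remaining sum is at most $m=C\sqrt T/\Delta$. Each term is also at most $m$. By Markov's inequality, each further multiple of $3m$ is reached with conditional probability at most $1/2$. This proves the third property. We now work on this event, at times up to $T$.

\emph{The BS never stops.} Within phase $k$, the deviations in property 1 are at most $\zeta u_k$, where $\zeta=C/\sqrt{C_1}$ is as small as we wish. Thus $|u_{k+1}-u_k|\le\zeta u_k$. The definition of the plan, applied at $t_k$ and then interpolated, gives throughout phase $k$
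\begin{equation}
|P_i(t)-N_i(t)-a(u_k-\Delta)|\le C\zeta u_k,\label{eq:phase}
\end{equation}
with $C$ independent of $C_1$ and $C_2$. The plan's slope deviates by at most $C\zeta C_1\log T/u_k$, which is below $\epsilon$ for large $C_2$.

At any time $v$ in a phase $l\le k$, we have $X(v)\ge X(t_l)-u_l\ge\min_{j\le k}X(t_j)-\Delta$. Hence $Z(t)\le(1+\zeta)u_k$ and $Z(t)+\Delta\le3u_k$ in phase $k$. Each completed phase therefore adds at least $1/(9C_1\log T)$ to the sum in property 3. For large $C_2$, the number of report times is at most $(1+b)/(2\log(T+2))$. This number is zero if $b<1$, and is within the budget if $b\ge1$. So the BS never stops, and $\nu=0$.

\emph{The cost.} For $i<n$ and small $\zeta$, \eqref{eq:track} and \eqref{eq:phase} give $Y_i(t)-N_i(t)\ge-C\Delta$. Since $\lambda\cdot S(t)=\rho_{H(t)}$ in every epoch, in phase $k$ we also have
\[\lambda_n(Y_n(t)-N_n(t))=X(t)-\sum_{i<n}\lambda_i(Y_i(t)-N_i(t))\ge X(t_k)-u_k-C\log T\ge-I(T)-C\Delta.\]
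By \eqref{eq:dyn} and concavity, $G\le g\cdot L(T)\le I(T)+C\Delta$. Off the event, $G\le CT$. So $\EX G\le\EX I(T)+C\Delta$, which proves the upper bound. Taking $b$ large also gives
\begin{equation}
\EX G^*\le\EX I(T)+C\log T.\label{eq:critclair}
\end{equation}

\subsection{Lower bound}
Let $K=\lceil C_3(1+b)\rceil$ and $d=\lfloor\sqrt T/K\rfloor$, with $C_3$ large. The bound is trivial if $d$ is below any fixed constant. So assume that $d$ is large, and in particular that the steps of $X$ are smaller than $d/2$ in absolute value. Extend $F$ and $H$ to all times. Let $\mc F_t$ be generated by the seed and these processes up to time $t$, and let $\tau_k$ be the first time that $X\le-kd$.

\emph{Every transcript is often wrong.} Fix one of the at most $2^{nb}$ tuples $w$ of transcripts. Let $y^w(t)$ be the cumulative service to user $1$ when the BS reads its replies from $w$, with no service after time $T$ or after $w$ ceases to fit the protocol. It depends only on the seed and on $H(1),\dots,H(t)$. Call $k$ a \emph{surprise} for $w$ if, on the window $[\tau_k,\tau_k+d^2]$,
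\begin{itemize}
\item $X$ stays within $d/2$ of $X(\tau_k)$, and
\item the values of $y^w-N_1$ at the two endpoints differ by more than $7d/\lambda_1$.
\end{itemize}
The first condition implies $\tau_k+d^2<\tau_{k+1}$, so this event belongs to $\mc F_{\tau_{k+1}}$.

We claim that its probability given $\mc F_{\tau_k}$ is at least a constant $c_1>0$ that does not depend on $w$, $k$ or $d$. By Donsker's theorem, the centered partial sums of $\rho_{H(t)}$ over the window stay within $d/4$ with probability bounded below. Condition on such fading states. The increment of $y^w$ is now fixed, and the requests in the window are still i.i.d. Since $n\ge2$ and $\lambda_2>0$, the pair $(\lambda\cdot F(t),F_1(t))$ has nonsingular covariance. Consider the two events on which the centered sums of $\lambda\cdot F$ stay within $d/4$, while the centered sum of $F_1$ ends above $8d/\lambda_1$ or, respectively, below $-8d/\lambda_1$. By Donsker's theorem and the full support of planar Brownian motion, each has probability bounded below. Whatever the increment of $y^w$ is, one of them implies a surprise. This proves the claim.

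The number of surprises among $k=0,\dots,K-1$ therefore dominates a binomial $(K,c_1)$ variable. It is below $c_1K/2$ with probability at most $e^{-c_1K/8}$. Also $\PR(\tau_K\le T)\ge\PR(X(T)\le-\sqrt T)\ge c_2>0$. Choose $C_3$ so that $2^{nb}e^{-c_1K/8}\le c_2/2$. By a union bound over $w$, with probability at least $c_2/2$ we have $\tau_K\le T$ and at least $c_1K/2$ surprises for the actual transcripts.

\emph{Surprises cause extra pauses.} Call $k$ \emph{wasteful} if $\tau_k\le T$ and $\lambda\cdot L(\tau_k)\ge(k+2)d$. Suppose that $k$ is a surprise for the actual transcripts, that $\tau_{k+1}\le T$, and that $k+1$ is not wasteful. By \eqref{eq:pool}, throughout the window we have $kd\le\lambda\cdot L<(k+3)d$ and $\lambda\cdot Q\le4d$. So $Y_1-N_1=Q_1-L_1$ changes by at most $7d/\lambda_1$, a contradiction. Hence the expected number of wasteful $k\le K$ is at least $c_1c_2K/4$.

\emph{Extra pauses persist.} Given $\mc F_{\tau_k}$, estimate \eqref{eq:walk} for $-X$ shows that $X$ stays above $X(\tau_k)-d/2$ for the next $T$ epochs with probability at least $cd/\sqrt T$. In that case $\tau_{k+1}>T$ and $I(T)<(k+1)d$. If $k$ is also wasteful, then $\lambda\cdot L(T)\ge I(T)+d$. The events $\{\tau_k\le T<\tau_{k+1}\}$ are disjoint, and $dK\ge\sqrt T/2$. Therefore
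\[\PR\big(\lambda\cdot L(T)\ge I(T)+d\big)\ge\frac{cd}{\sqrt T}\cdot\frac{c_1c_2K}4\ge c'.\]
Apply \eqref{eq:linear} with $x=I(T)+d$ on this event and $x=I(T)$ off it. This gives $\EX G\ge\EX I(T)+c'd-C$. Subtracting \eqref{eq:critclair} completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:anytime}}
\emph{Lower bound.} Fix $i\in A^+$ and let $\Delta=\max_{t\le T}\EX|N_i(t)-Y_i(t)|$. Applying \eqref{eq:crude} at every horizon gives $\Delta\le C(1+\max_tR_t(a))$.

Let $B_k$ be the increment of $N_i$ over the $k$th of $\lfloor T/\tau\rfloor$ consecutive blocks of length $\tau$. Let $\hat B_k$ be the increment of $Y_i$ over that block, rounded to an integer. Write $\operatorname{Ent}$ for entropy. The point probabilities of $B_k$ are $O(\tau^{-1/2})$, so $\operatorname{Ent}(B_k)\ge\log(c\sqrt\tau)$. Since $\EX|B_k-\hat B_k|\le2\Delta+1$, comparison with a two-sided geometric law gives $\operatorname{Ent}(B_k-\hat B_k)\le\log(C(1+\Delta))$. The $B_k$ are independent of each other and of $\Xi_i$, and the $\hat B_k$ are functions of $(W_i,\Xi_i)$. Hence
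\[b\ge\operatorname{Ent}(B\mid\Xi_i)-\operatorname{Ent}(B\mid W_i,\Xi_i)\ge\Big\lfloor\frac T\tau\Big\rfloor\log\frac{c\sqrt\tau}{C(1+\Delta)}.\]
Take $\tau=\lceil C_1(1+\Delta)^2\rceil$, with $C_1$ so large that the logarithm is at least $1$. Then $1+b\ge T/\tau$, so $1+\Delta\ge c\sqrt{T/(1+b)}$.

\emph{Upper bound.} Let $\tau=\lceil C_2(1+T/(1+b))\log T\rceil$ with $C_2$ large. The users in $A$ report $N_i(k\tau)$ at each time $k\tau\le T$, $k\ge1$. There are at most $(1+b)/(2\log(T+2))$ such times, which fits the budget. Run \Track\ with the piecewise linear plan given by $P_i(0)=0$ and $P_i((k+1)\tau)=N_i(k\tau)+p_i\tau$. Its slope is $p_i$ in the first block, and afterwards it is the empirical rate of the preceding block.

By Hoeffding's inequality, with probability at least $1-1/T$ all epochs are good and $\max_t\|P_A(t)-N_A(t)\|\le C\sqrt{\tau\log T}$. So $\EX\nu\le1$, and \eqref{eq:track} gives $\EX\max_t\|Y_A(t)-N_A(t)\|\le C\sqrt{\tau\log T}$. By \eqref{eq:dyn} and \eqref{eq:others}, the expected waste at every horizon $t\le T$ is at most $C\sqrt{\tau\log T}$. Lemma~\ref{lem:waste}(b) gives the same bound on $R_t(a)$. \hfill$\square$

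\end{document}
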